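# Limits of Estimating the Sparsity Factor in Tensor-Based Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor-based latent space model gives a network with $n$ vertices and $M$ layers the edge probabilities $s\,\sigma(\theta_{ijm})$. Here $\sigma$ is the logistic function, $s$ is a sparsity factor, and the logits form a bounded tensor of CP-rank at most $R$. The model's theory treats $s$ as known, whereas its algorithm estimates $s$ from the data. We study when this is possible, given $s$ to within a factor below two.

For almost every true embedding of dimension $r$, the factor is identifiable for $R$ up to order $n\min\{n,M\}$. Estimation breaks down far earlier. Fix $r$ and the size of the logits. Suppose that the latent positions have a density bounded below on some cube, the layer effects are non-degenerate, $M$ is at most polynomial in $n$, and the order $N$ of the edge count exceeds $n+M$ by a polynomial factor. Then a confidence set valid over the whole model can shrink to $s$ **if and only if $R=o((\log n)^r)$**. Beyond this threshold the logits cannot be estimated uniformly either.

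Under the same conditions on the embedding, with fixed $R>r$, small logits of size $\gamma$ and $N\ge(n+M)^2\log(nM)$, the local rate is $\gamma^{-k}N^{-1/2}$ up to a factor $\sqrt{\log(nM)}$. The exponent $k$ is the least integer with $\binom{r+k}{r}>R$.

## 1 Introduction

Multi-layer networks are usually sparse, and a latent space model has to account for their small edge probabilities. The tensor-based latent space model (TLSM) of [1] does so by multiplying the logistic link by a sparsity factor $s$. The authors present this as a key feature, and state that $s$ can be estimated directly from the adjacency tensor. Their Theorem 1 lets the embedding dimension $R$ diverge. It recovers the logit tensor whenever $(n+M)R$ is small compared with the number of edges, up to a logarithm. That theorem uses the true $s$, and no guarantee is given for the proposed estimator of $s$.

This paper asks how far the theory extends to an unknown $s$. A wrong value of $s$ distorts the logits by a nonlinear map. The distortion raises their rank, and this is the only evidence against the wrong value. Spare embedding dimensions can absorb that evidence.

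We make three contributions. First, the distortion generically turns even a rank-one tensor into one of rank of order $n\min\{n,M\}$, so $s$ is identifiable over a very wide range of $R$. Second, we find the threshold for estimation. For a fixed true dimension $r$, continuously distributed positions and polynomially growing degrees, it is $R=o((\log n)^r)$. The negative half needs no condition on the positions or degrees. Third, for small logits and sufficiently many edges, we find the local rate up to a logarithmic factor. It loses one power of the signal each time $R$ reaches a binomial coefficient $\binom{r+k}{r}$.

Section 2 sets up the problem and constructs two confidence sets. Section 3 states the results with their full assumptions, and Section 4 concludes. The proofs are in the Appendix.

### 1.1 Related work

The scaled logistic link also appears in hypergraph embedding [17] and in recent multi-layer representation learning [14]. Recent inference for multi-layer latent space models takes the link as given [10]. Overestimating the embedding dimension is studied in [12], and low-rank completion under an unknown monotone link in [6]. We know of no earlier threshold in $R$, or rate, for the sparsity factor of TLSM.

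The closest problems arise outside network analysis. With observed covariates, the ceiling of a logistic curve is the prevalence parameter of presence-only data, which is identified only through the shape of the link [7]. Identifiability of a link asymptote with latent parameters is studied in item response theory [11]. A gap between identifiability and estimability in another network model is shown in [8].

We borrow several tools. Polynomial approximation of a kernel by low-rank matrices is standard [13, 16]. Judging a confidence set by its coverage over a large model and its size on a smaller one follows [4]. One-step correction with sample splitting goes back to [3]; see [5] for low-rank models. The monodromy argument in Lemma 1 is the classical proof of algebraic independence of logarithms.

### 1.2 Notations

Tensors have size $n\times n\times M$, with $n\ge2$, and are symmetric in their first two modes. Their $\varphi(n,M)=n(n+1)M/2$ free entries are indexed by $e=(i,j,m)$ with $i\le j$. Scalar functions and powers act entrywise. We write $\|X\|=\|X\|_F/(n\sqrt M)$ for a tensor $X$, and $X^\flat$ for its $n\times nM$ mode-1 unfolding divided by $n\sqrt M$. The $j$-th largest singular value is $\mathrm{sv}_j$. For a multi-index $\nu$, we use $x^\nu=\prod_l x_l^{\nu_l}$ and the multinomial coefficient $\binom{|\nu|}{\nu}$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $M$.

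## 2 TLSM with an unknown sparsity factor

### 2.1 The model

The edges $a_e$ are independent Bernoulli variables with mean tensor
$$P=s\,\sigma(\Theta),\qquad \theta_{ijm}=\sum_{l=1}^R\alpha_{il}\alpha_{jl}\beta_{ml},\qquad \sigma(\theta)=\frac1{1+e^{-\theta}}.$$
Denote their law by $\mathbb P_{s,\Theta}$. Fix $L>1$, put $\xi=\sigma(L)$, and let $\Omega_R$ consist of all such $\Theta$ with $\|\Theta\|_\infty\le L$. This is the condition $(1-\xi)s\le p_e\le\xi s$ of [1]. We assume
$$s\in\mathcal S=[s_0/B,\ s_0],$$
where $s_0\le1$ and the constant $B\in(1,2)$ are known. The expected number of edges has order $N=n^2Ms_0$.

In [1] the bound on $\Theta$ is enforced by the stronger constraints
$$\|\alpha_{i,\cdot}\|_2^2\le L,\qquad \|\beta_{\cdot,l}\|_2=1. \tag{1}$$
Our confidence sets remain valid on this smaller space. Our lower bounds hold inside it when $M$ is bounded. For growing $M$, (1) forces $\|\Theta\|\le L/\sqrt M$. The lower bounds then hold inside it for relative changes of $s$ up to order $M^{-1/2}$.

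A confidence set for $s$ is *honest* if its coverage tends to one uniformly over $\mathcal S\times\Omega_R$. We examine its size when the true tensor has CP-rank $r\le R$.

### 2.2 Changing the sparsity factor

For a candidate value $s'$, we always write $t=s/s'$ and $u=1-t$. The identity $s'\sigma(\theta')=s\sigma(\theta)$ is equivalent to $\theta'=f_t(\theta)$, where
$$f_t(\theta)=\log t-\log(e^{-\theta}+u)=\theta+\log(1-u)-\log(1+ue^\theta). \tag{2}$$
For $0<t<2$, let $f_t(\theta)=\sum_{d\ge0}a_d(t)\theta^d$ be the Taylor expansion at zero. If $\Theta$ has factors with $r$ columns, then
$$\theta_{ijm}^d=\sum_{|\nu|=d}\binom d\nu\,\alpha_{i,\cdot}^\nu\,\alpha_{j,\cdot}^\nu\,\beta_{m,\cdot}^\nu. \tag{3}$$
Hence a polynomial of degree $k$ in $\Theta$ has CP-rank at most $\binom{r+k}r$.

### 2.3 Two confidence sets

Let $h=1/(n^2M)$. Round each $s\in\mathcal S$ down to a multiple of $s_0h$, and the entries of each $\Theta\in\Omega_R$ down to multiples of $h$. Let $\mathcal N$ be the finite set of resulting tensors $s\sigma(\Theta)$. Draw independent fair coins $\omega_e\in\{0,1\}$, and set
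$$\widehat P\in\arg\min_{Q\in\mathcal N}\sum_e(2\omega_ea_e-Q_e)^2,\qquad \epsilon^2=C_0\frac{(n+M)R\log(nM)}N .$$
The first set keeps every value of $s$ that fits this pilot estimate:
$$\mathcal C_1=\{s'\in\mathcal S:\ \|s'\sigma(\Theta')-\widehat P\|\le s_0\epsilon\ \text{ for some }\Theta'\in\Omega_R\}.$$

The second set can detect distortions smaller than the pilot's own error. Let $\hat q$ be $\widehat P/s'$ clipped to $[1-\xi,\xi]$, and define $\widetilde\Theta_{s'}$ by
$$\tilde\theta_e=\operatorname{logit}\hat q_e+\frac{2(1-\omega_e)(a_e/s'-\hat q_e)}{\hat q_e(1-\hat q_e)}.$$
For each $g=2^{-l}$ with integer $0\le l\le\log_2N$, subtract from $\widehat P$ its average entry, divide by $s_0g$, and clip to $[-1,1]$. Call the result $H_g$, and put $G_g=\{(1+H_g)/2\}^R$. For a tensor $X$, define
$$T_g(X)=(G_g^\flat)^{\top}X^\flat(G_g^\flat)^{\top}.$$
With $\tau=C_1\big(\sqrt{\log(nM)/N}+\epsilon^2\big)$, let
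$$\mathcal C_2=\{s'\in\mathcal S:\ \mathrm{sv}_{R+1}(T_g(\widetilde\Theta_{s'}))\le\tau\ \text{ for all }g\}.$$
Neither set uses $r$ or the signal strength. Both require an exhaustive search, and we make no claim about computation.

**Proposition 1.** *Let $N\ge\log(nM)$, and let $C_0,C_1$ be large enough in terms of $L$. For every $(s,\Theta)\in\mathcal S\times\Omega_R$, the following hold with probability at least $1-3/n$.*

*(a) $\|\widehat P-P\|\le s_0\epsilon$.*

*(b) $\|T_g(\widetilde\Theta_{s'}-f_t(\Theta))\|_F\le\tau$ for every $g$ and every $s'\in\mathcal S$ such that all entries of $P/s'$ lie in $[1-\xi,\xi]$.*

*In particular, $\mathcal C_1$ and $\mathcal C_2$ are honest.*

## 3 Asymptotic theory

### 3.1 Identifiability

**Theorem 1.** *Let $r\ge1$ and $n'=\lfloor n/2\rfloor$.*

*(a) Suppose $R<\varphi(n',M)/(n'+M-1)$. For Lebesgue-almost every $(\alpha,\beta)\in\mathbb R^{n\times r}\times\mathbb R^{M\times r}$ and all $s\ne s'$ in $(0,1]$, no $\Theta'$ of CP-rank at most $R$ satisfies $s'\sigma(\Theta')=s\sigma(\Theta)$.*

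*(b) Suppose $R\ge\min\{nM,n(n+1)/2\}$ and $\|\Theta\|_\infty<L$. Then such a $\Theta'\in\Omega_R$ exists for every $s'$ close enough to $s$.*

Both bounds have order $n\min\{n,M\}$, whatever the value of $r$. Thus identifiability holds throughout the range of $R$ in which the consistency theorem of [1] is informative.

### 3.2 The threshold for estimation

Our lower bounds come from the following construction, which applies to every network.

**Proposition 2.** *Let $\Theta\in\Omega_r$ with $\|\Theta\|_\infty\le\gamma\le L-1$. Let $D\ge2L$, $k\ge1$ and $R\ge\binom{r+k}r$. Let $s,s'\in\mathcal S$ satisfy $|u|\le e^{-D}/8$, and put $\Delta=8e^D|u|(\gamma/D)^{k+1}$. There is $\Theta'\in\Omega_R$ with*
$$\mathrm{TV}(\mathbb P_{s,\Theta},\mathbb P_{s',\Theta'})\le C\sqrt N\,\Delta,\qquad \min_e|\theta'_e-\theta_e|\ge|\log t|-\Delta,$$
*where $C$ depends only on $L$. If $\Theta$ satisfies (1) with $L-1$ in place of $L$, and $|u|\le e^{-D}/(8\sqrt M)$, then $\Theta'$ satisfies (1).*

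The matching upper bound needs heterogeneous vertices. Indeed, for a block model with $K$ communities, $f_t(\Theta)$ has CP-rank at most $K(K+1)/2$ for every $t$.

**Assumption A.** *The true logits are $\theta_{ijm}=\gamma\sum_{l=1}^r x_{il}x_{jl}z_{ml}$, with $r$ fixed and $0<\gamma\le L-1$. The $x_i$ are independent draws from a fixed law on the unit ball of $\mathbb R^r$, which dominates a positive multiple of Lebesgue measure on some cube $\mathcal B$. All $|z_{ml}|\le1$, and for a fixed $\kappa>0$ at least $\kappa M$ layers satisfy $\min_l|z_{ml}|\ge\kappa$.*

**Assumption B.** *For a constant $a\ge1$, we have $M\le n^a$ and $N\ge(n+M)^{1+1/a}$.*

Assumption A allows communities with continuous variation inside them, and layer effects of either sign. Assumption B allows a bounded number of layers, and also many layers with vanishing average degree.

**Theorem 2.** *Fix $r\ge1$, and let $R=R_n\ge r$.*

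*(a) Suppose $M\le n^a$ and $R\ge c(\log n)^r$ for some constants $a,c>0$. There is a constant $\delta>0$ such that the following holds for large $n$. For every $s\in\mathcal S$ and every $\Theta\in\Omega_r$ with $\|\Theta\|_\infty\le L-1$, some $(s',\Theta')\in\mathcal S\times\Omega_R$ satisfies*
$$|s/s'-1|=\delta,\qquad\min_e|\theta'_e-\theta_e|\ge\delta/2,\qquad\mathrm{TV}(\mathbb P_{s,\Theta},\mathbb P_{s',\Theta'})\le1/n .$$

*(b) Suppose Assumptions A and B hold with $\gamma$ fixed, and $R=o((\log n)^r)$. Then $\sup_{s'\in\mathcal C_1}|s/s'-1|\to0$ in probability.*

In case (a), every honest set contains $s'$ with probability tending to one under $\mathbb P_{s,\Theta}$. Applying this along subsequences gives the criterion in the abstract. Under Assumptions A and B with fixed $\gamma$, an honest set can shrink to $s$ exactly when $R=o((\log n)^r)$.

Part (a) also shows that no estimator of $s$, or of $\Theta$, is consistent at both parameter values. With $s$ known, [1] allows $R$ to grow polynomially. With $s$ unknown, a rank-one network can be confused with a different one once $R$ is any fixed multiple of $\log n$. The edge probabilities themselves remain estimable, by Proposition 1(a).

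### 3.3 The rate for a fixed embedding dimension

**Theorem 3.** *Fix $R>r\ge1$, and let $k\ge2$ be the least integer with $\binom{r+k}r>R$. Suppose Assumption A holds and $N\ge(n+M)^2\log(nM)$. There are constants $\gamma_0,\delta_1,C>0$ such that the following hold whenever $\gamma=\gamma_n\le\gamma_0$.*

*(a) For every $s'\in\mathcal S$ with $|u|\le\delta_1$, some $\Theta'\in\Omega_R$ satisfies $\mathrm{TV}(\mathbb P_{s,\Theta},\mathbb P_{s',\Theta'})\le C\sqrt N\gamma^k|u|$.*

*(b) With probability tending to one, $\mathcal C_2$ contains no $s'$ with*
$$C\gamma^{-k}\sqrt{\log(nM)/N}\ \le\ |u|\ \le\ \delta_1 .$$

The local rate is therefore $\gamma^{-k}N^{-1/2}$, up to $\sqrt{\log(nM)}$. For $r=1$ we have $k=R$, so every extra dimension costs a factor $1/\gamma$. Under the normalization (1), the natural signal size is $\gamma\asymp M^{-1/2}$. The rate is then $M^{(k-1)/2}/(n\sqrt{s_0})$, which worsens as layers are added.

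The restriction to $|u|\le\delta_1$ has a concrete cause. The coefficient $a_5(t)$ is proportional to $u(1-u)(1-10u+u^2)/(1+u)^5$, which vanishes at $u=5-2\sqrt6$. At that isolated ratio the distortion has no fifth-order term.

## 4 Conclusions

For generic embeddings, the sparsity factor of TLSM is identifiable up to dimensions of order $n\min\{n,M\}$. Under Assumptions A and B, it is estimable only below order $(\log n)^r$. The consistency theory of [1] therefore cannot be extended to an unknown factor over its stated range of $R$.

Two questions remain open. When degrees grow only polylogarithmically, Theorem 2(a) still applies, but we have no matching upper bound. We also do not know the exact rate when $N$ is much smaller than $(n+M)^2$.

## Appendix: Proofs

We use two published facts.

**(F1)** [15, 2]. If $m\ge p$, then $m$ real polynomials of degree at most $d$ in $p$ variables have at most $(8edm/p)^p$ sign patterns, zeros included.

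**(F2)** The two-constants theorem [9]. Let $\mathcal O\subset\mathbb C^r$ be a bounded connected open set containing a nondegenerate real cube $\mathcal B$ and a compact set $\mathcal K$. There is $\vartheta>0$ such that $\sup_{\mathcal K}|F|\le(\sup_{\mathcal B}|F|)^\vartheta$ for every holomorphic $F$ with $|F|\le1$ on $\mathcal O$.

### A.1 Three lemmas

**Lemma 1.** *Let $t>0$ with $t\ne1$, and let $\theta_1,\dots,\theta_p$ be nonzero reals with distinct absolute values. On any open interval where they are all defined, the functions $w\mapsto f_t(w\theta_e)$ are algebraically independent over $\mathbb C$.*

*Proof.* The entire function $e^{-\theta}+u$ has an infinite discrete set of simple zeros. Let $\zeta$ be a nonzero one of least modulus. Order the $\theta_e$ so that $|\theta_p|$ is largest, and put $w_0=\zeta/\theta_p$. For $e<p$ we have $0<|w_0\theta_e|<|\zeta|$, so $w_0\theta_e$ is not a zero.

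Suppose a polynomial relation holds on the interval. Continue it analytically to a point near $w_0$, avoiding all singularities, then circle $w_0$ exactly $l$ times and return along the same path. This changes the last function by $-2\pi\mathrm il$ and leaves the others unchanged. As a polynomial in its last argument, the relation thus has infinitely many roots. Each of its coefficients is therefore a relation among the first $p-1$ functions. Induction on $p$ shows that the polynomial is zero. ∎

**Lemma 2.** *For every $\delta>0$ there are $c_1\in(0,1)$ and $d_0$ with the following property. If $t\in[1/B,B]$, $|t-1|\ge\delta$ and $d\ge d_0$, then $\max\{|a_d(t)|,|a_{d+1}(t)|\}\ge c_1^d$.*

*Proof.* Let $\zeta$ range over the solutions of $e^\zeta=-1/u$. The partial fraction expansion of $\sinh^{-2}$ gives
$$f_t''(\theta)=-\frac{ue^\theta}{(1+ue^\theta)^2}=\sum_\zeta(\theta-\zeta)^{-2}.$$
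Hence $a_d(t)=d^{-1}\sum_\zeta\zeta^{-d}$ for $d\ge2$.

If $u<0$, the solution nearest to zero is $\zeta_0=\log(1/|u|)$. If $u>0$, the nearest are $\zeta_0=\log(1/u)+\mathrm i\pi$ and its conjugate. Uniformly in the stated range, $|\zeta_0|$ is bounded above and below, and all other solutions have modulus at least $(1+c)|\zeta_0|$. Together they contribute $O((1+c)^{-d}|\zeta_0|^{-d})$ to the sum. This settles the case $u<0$.

For $u>0$, the nearest pair contributes $2|\zeta_0|^{-d}\cos d\phi$, where $\phi=\arg\zeta_0$. The claim follows from $|\cos d\phi|+|\cos(d+1)\phi|\ge\sin\phi\ge c$. ∎

**Lemma 3.** *Under Assumption A, let $I=\{i:x_i\in\mathcal B\}$. The following hold with probability tending to one.*

*(a) Every subcube of $\mathcal B$ with side $\ell\ge n^{-1/(2r)}$ contains at least $c\ell^rn$ of the $x_i$.*

*(b) For all $1\le k\le\log n$ and all polynomials $\psi(x)=\sum_{|\nu|\le k}\psi_\nu x^\nu$,*
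$$\frac1n\sum_{i\in I}\psi(x_i)^2\ge e^{-Ck}\sum_\nu\psi_\nu^2 .$$

*(c) For the same $k$ and any set $\mathcal M$ of at least $\kappa M/2$ layers with $\min_l|z_{ml}|\ge\kappa$,*
$$\frac1{nM}\sum_{j\in I,\,m\in\mathcal M}\Big(\sum_{|\nu|\le k}\psi_\nu x_j^\nu z_m^\nu\Big)^2\ge e^{-Ck}\sum_\nu\psi_\nu^2 .$$

*Proof.* Cut $\mathcal B$ into equal cells with side between $n^{-1/(2r)}/6$ and $n^{-1/(2r)}/3$. Each has an expected count of at least $c\sqrt n$. By Chernoff's bound and a union bound, each receives at least half its expected count. Summing over the cells inside a subcube gives (a).

For (b), let $S=\sup_{\mathcal B}|\psi|$, and expand $\psi$ in products of Chebyshev polynomials adapted to $\mathcal B$. There are at most $(k+1)^r$ terms, each with coefficient at most $2^rS$ in absolute value. The monomial coefficients of each product have absolute sum at most $e^{Ck}$. Hence $\sum\psi_\nu^2\le e^{Ck}S^2$. Markov's inequality for polynomials bounds the partial derivatives of $\psi$ on $\mathcal B$ by $Ck^2S$. Thus $|\psi|\ge S/2$ on a subcube of side $c/k^2$, and (a) gives (b).

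For (c), apply (b) in each layer to the coefficients $\psi_\nu z_m^\nu$, and use $|z_m^\nu|\ge\kappa^k$. ∎

### A.2 Proof of Proposition 1

A rounded logit tensor is determined by the signs of $O(n^4M^2)$ cubic polynomials in the $(n+M)R$ factor entries. By (F1), or trivially if there are fewer polynomials than variables,
$$\log|\mathcal N|\le E:=C(n+M)R\log(nM).$$

*Part (a).* The variables $Y_e=2\omega_ea_e$ are independent, lie in $[0,2]$, and have mean $p_e$ and variance at most $2s_0$. Let $Q^0\in\mathcal N$ be the rounding of $P$, so that $\sum_e(p_e-Q^0_e)^2\le Cs_0$. Put $\rho_Q^2=\sum_e(Q_e-Q^0_e)^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
$$\Big|\sum_e(Y_e-p_e)(Q_e-Q_e^0)\Big|\le C\big(\rho_Q\sqrt{s_0E}+s_0E\big)\quad\text{for all }Q\in\mathcal N .$$
Optimality of $\widehat P$ gives $\rho_{\widehat P}^2\le2\sum_e(Y_e-Q^0_e)(\widehat P_e-Q^0_e)$. Hence $\rho_{\widehat P}^2\le Cs_0E$, which proves (a).

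*Part (b).* Write $q=P/s'$ and $v_e=\hat q_e(1-\hat q_e)$. Since $q$ lies in the clipping interval, (a) gives $\|\hat q-q\|\le2\epsilon$. We decompose
$$\tilde\theta_e-\operatorname{logit}q_e=\Big[\operatorname{logit}\hat q_e+\frac{q_e-\hat q_e}{v_e}-\operatorname{logit}q_e\Big]+\frac{(1-2\omega_e)(q_e-\hat q_e)}{v_e}+\frac{2(1-\omega_e)(a_e-p_e)}{s'v_e}.$$
For any tensor $X$, each of the $n^2M$ entries of $T_g(X)$ equals $(n\sqrt M)^{-1}$ times an average
$$\frac1{n^2M}\sum_{i,j,m}w_{ijm}X_{ijm}.$$
Each weight is a product of two entries of $G_g$, so it lies in $[0,1]$ and is determined by $\widehat P$. It suffices to bound all these averages by $\tau$. We first do so for $s'$ on a grid of size $(nM)^C$.

The first term is $O((q_e-\hat q_e)^2)$ by Taylor's theorem, so it contributes at most $C\epsilon^2$.

For the second term, replace $\widehat P$ by a fixed $Q\in\mathcal N$. The average is then a Rademacher sum with deterministic coefficients. Apply Hoeffding's inequality and a union bound over $Q$, $g$, the grid and the entries. With probability at least $1-1/n$, the contribution is at most $C\|q-\hat q\|\sqrt{E/(n^2M)}\le C\epsilon^2$.

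For the third term, condition on $\omega$ and on the edges with $\omega_e=1$. This fixes $\widehat P$ and leaves the other edges independent with means $p_e$. Bernstein's inequality and a union bound give $C\sqrt{\log(nM)/N}$ with probability at least $1-1/n$.

The admissible values of $s'$ form a deterministic interval. On it, $\widetilde\Theta_{s'}-\operatorname{logit}q$ is Lipschitz in $s'$ with constant $C/s_0^2\le(nM)^C$. A fine enough grid therefore covers all $s'$.

Finally, (a) gives $s\in\mathcal C_1$. The matrix $T_g(\Theta)$ has rank at most $R$, so (b) and Weyl's inequality give $s\in\mathcal C_2$. ∎

### A.3 Proof of Theorem 1

*Part (a).* The $n'\times n'\times M$ tensors of CP-rank at most $R$ lie in an algebraic set of dimension at most $R(n'+M-1)<\varphi(n',M)$. Some nonzero polynomial $\Phi$ therefore vanishes on them.

Take two disjoint sets of $n'$ vertices, with embeddings $\alpha^{(1)},\alpha^{(2)}$ and logit tensors $\Theta^{(1)},\Theta^{(2)}$. If an alternative $(s',\Theta')$ exists, then
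$$\Phi(f_t(\Theta^{(1)}))=\Phi(f_t(\Theta^{(2)}))=0\quad\text{for some }t\ne1. \tag{4}$$

For almost every $\beta$ and almost every $\alpha^{(b)}$, the free entries of $\Theta^{(b)}$ are nonzero and have distinct absolute values. Fix such a $\beta$ and any $t\ne1$. Scaling $\alpha^{(b)}$ by $\sqrt w$ scales $\Theta^{(b)}$ by $w$. By Lemma 1, the analytic function $w\mapsto\Phi(f_t(w\Theta^{(b)}))$ has only countably many zeros on its interval of definition. Integration in polar coordinates yields:

$(*)$ For each fixed $t\ne1$, the set of $\alpha^{(b)}$ at which $\Phi(f_t(\Theta^{(b)}))$ is defined and zero has measure zero.

Apply $(*)$ with $b=1$ and $t=1/2$. For almost every $\alpha^{(1)}$, the function $t\mapsto\Phi(f_t(\Theta^{(1)}))$ is then not identically zero. It is analytic on its domain, an interval containing $(0,1]$, so it has countably many zeros. Apply $(*)$ with $b=2$ to each zero other than $1$. This shows that (4) fails for almost every $\alpha^{(2)}$. The parameters satisfying (4) form a countable union of compact sets, so Fubini's theorem completes the argument.

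*Part (b).* Diagonalizing each layer shows that every tensor has CP-rank at most $nM$. Expanding each layer in one basis of symmetric rank-one matrices gives the bound $n(n+1)/2$. Hence $f_t(\Theta)\in\Omega_R$ for $t$ near $1$. ∎

### A.4 Proof of Proposition 2

On the complex disc $|\theta|\le D$, formula (2) gives $|f_t(\theta)-\theta|\le4e^D|u|$. By Cauchy's estimate,
$$|a_d(t)-\mathbf 1\{d=1\}|\le4e^D|u|\,D^{-d}. \tag{5}$$
Take $\Theta'=\sum_{d\le k}a_d(t)\Theta^d$, which has CP-rank at most $R$ by (3). Since $\gamma\le D/2$, both $\|\Theta'\|_\infty$ and $\|f_t(\Theta)\|_\infty$ are at most $\gamma+8e^D|u|\le L$. Also $\|\Theta'-f_t(\Theta)\|_\infty\le\Delta$.

The probabilities $p_e=s'\sigma(f_t(\theta_e))$ and $p'_e=s'\sigma(\theta'_e)$ differ by at most $s'\Delta/4$. The Kullback–Leibler divergence between the two networks is therefore at most
$$\sum_e\frac{(p_e-p'_e)^2}{p_e'(1-p_e')}\le CN\Delta^2 .$$
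Pinsker's inequality gives the first claim. The function $\log\sigma$ is 1-Lipschitz, so $|f_t(\theta)-\theta|\ge|\log t|$. This gives the second claim.

Now suppose (1) holds with $L-1$. The layer vector $(\beta_{m,\cdot}^\nu)_m$ has length at most $1$ for $\nu\ne0$, and length $\sqrt M$ for $\nu=0$. Normalize these vectors in (3), absorb the signs of the $a_d$ into them, and discard zero terms. By (5), the resulting embedding satisfies
$$\|\alpha'_{i,\cdot}\|_2^2\le\sqrt M|a_0|+\sum_{d\ge1}|a_d|(L-1)^d\le L-1+8\sqrt Me^D|u|\le L. \qquad∎$$

### A.5 Proof of Theorem 2

*Part (a).* Take $k=\lfloor R^{1/r}\rfloor-1$. Then $\binom{r+k}r\le(k+1)^r\le R$, and $k\ge c\log n$. Choose a constant $D\ge2L$ so large that $(L/D)^k\le n^{-3-a}$. Put $\delta=\min\{e^{-D},B-1\}/8$. Every $s\in\mathcal S$ has some $s'\in\mathcal S$ with $|u|=\delta$. Proposition 2 applies with $\Delta\le n^{-3-a}$ and $N\le n^{2+a}$, and gives all three claims.

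*Part (b).* Work on the events of Proposition 1 and Lemma 3. By Assumption B, $\epsilon\le n^{-c}$ for large $n$. Fix $\delta>0$, and suppose that some $s'\in\mathcal C_1$ has $|t-1|\ge\delta$. Then some $\Theta'\in\Omega_R$ satisfies
$$\|\sigma(\Theta')-t\sigma(\Theta)\|\le4\epsilon. \tag{6}$$
We derive a contradiction for large $n$. All constants below are uniform in such $t$.

*Step 1: passing to logits.* Write $\theta_m(x,y)=\gamma\sum_lx_ly_lz_{ml}$. Let $\mathcal M$ consist of the layers with $\min_l|z_{ml}|\ge\kappa$ and
$$t\sigma(\theta_m(x,y))\le(3+\xi)/4\quad\text{for all }x,y\in\mathcal B. \tag{7}$$
Suppose a layer violates (7). By Lipschitz continuity and Lemma 3(a), a fixed positive fraction of its entries then has $t\sigma(\theta_e)\ge(1+\xi)/2$. Since $\sigma(\theta'_e)\le\xi$, inequality (6) allows at most $C\epsilon^2M$ such layers. Thus $|\mathcal M|\ge\kappa M/2$.

On $I\times I\times\mathcal M$, both probabilities in (6) are bounded away from $0$ and $1$. Therefore
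$$\frac1{n^2M}\sum_{i,j\in I,\,m\in\mathcal M}\big(f_t(\theta_{ijm})-\theta'_{ijm}\big)^2\le C\epsilon^2. \tag{8}$$

*Step 2: a direction that $\Theta'$ misses.* Let $\mathcal G$ be the set of $\nu$ with $|\nu|\le k$ and $|a_{|\nu|}(t)|\ge c_1^k$. There are $\binom{r+d-1}{r-1}$ multi-indices of degree $d$. Lemma 2 therefore gives $|\mathcal G|\ge ck^r$ for $k\ge k_0$. Choose $k=k_0+\lceil CR^{1/r}\rceil$ with $C$ large enough that $|\mathcal G|>R$. Then $k=o(\log n)$.

Equip $\mathbb R^{I\times\mathcal M}$ with the inner product $\langle v,v'\rangle=(nM)^{-1}\sum v_{jm}v'_{jm}$, and let $V_\nu=(x_j^\nu z_m^\nu)_{j,m}$. By Lemma 3(c), the Gram matrix of $(V_\nu)_{\nu\in\mathcal G}$ has least eigenvalue at least $e^{-Ck}$.

The unfolding of $\Theta'$ has rank at most $R$. Hence there is a unit vector $v=\sum_{\nu\in\mathcal G}\psi_\nu V_\nu$ with $\sum_{j,m}v_{jm}\theta'_{ijm}=0$ for every $i$. We have $1=\sum\psi_\nu\langle V_\nu,v\rangle$, $\sum\psi_\nu^2\le e^{Ck}$ and $|\mathcal G|\le(k+1)^r$. It follows that
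$$|\langle V_\nu,v\rangle|\ge e^{-Ck}\quad\text{for some }\nu\in\mathcal G. \tag{9}$$

*Step 3: an analytic function that is small on $\mathcal B$.* Define
$$F(x)=\frac1{nM}\sum_{j\in I,\,m\in\mathcal M}v_{jm}\,f_t(\theta_m(x,x_j)).$$
By the choice of $v$, Cauchy–Schwarz and (8), we have $n^{-1}\sum_{i\in I}F(x_i)^2\le C\epsilon^2$.

Let $\mathcal B^*=\{wx:0\le w\le1,\ x\in\mathcal B\}$, a connected compact set containing the origin. For $x\in\mathcal B^*$, each argument $\theta=\theta_m(x,x_j)$ lies between $0$ and a value covered by (7). Hence
$$e^{-\theta}+u\ge1-t\sigma(\theta)\ge\min\{(1-\xi)/4,\ 1-B/2\}>0.$$
By (2), $F$ is holomorphic and bounded by a constant on a fixed complex neighbourhood of $\mathcal B^*$. In particular, it is $C$-Lipschitz on $\mathcal B$.

Let $S=\sup_{\mathcal B}|F|$. Then $|F|\ge S/2$ on a subcube of side $cS$. By Lemma 3(a), either $S\le Cn^{-1/(2r)}$ or $S^{r+2}\le C\epsilon^2$. In both cases $S\le n^{-c}$.

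*Step 4: moving to the origin.* By (F2), $|F|\le n^{-c}$ on a fixed polydisc about the origin. Cauchy's estimate bounds every Taylor coefficient of $F$ of degree at most $k$ by $e^{Ck}n^{-c}$. On the other hand, the coefficient of $x^\nu$ is exactly
$$a_{|\nu|}(t)\binom{|\nu|}\nu\gamma^{|\nu|}\langle V_\nu,v\rangle .$$
For the $\nu$ in (9), its modulus is at least $e^{-Ck}$. Thus $k\ge c\log n$, which contradicts $k=o(\log n)$. ∎

### A.6 Proof of Theorem 3

Take $\delta_1\le e^{-2L}/8$ and $\gamma_0\le1/2$. Part (a) is Proposition 2 with $D=2L$ and degree $k-1$.

For (b), work on the events of Proposition 1 and Lemma 3. The condition on $N$ gives $\epsilon^2\le C\tau$ and $\tau\le C\sqrt{\log(nM)/N}$. It suffices to exclude each $s'$ with
$$C_*\tau\gamma^{-k}\le|u|\le\delta_1,$$
for a large constant $C_*$. If this range is nonempty, then $\gamma^2\ge\gamma^k\ge C_*\tau$. Hence $\epsilon/\gamma\le CC_*^{-1/2}$, and some scale $g$ of Section 2.3 lies in $[\gamma,2\gamma)$. Fix that scale.

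Let $U$ and $V$ have columns indexed by $|\nu|\le R$, with entries $x_i^\nu/\sqrt n$ and $x_j^\nu z_m^\nu/\sqrt{nM}$ respectively. By Lemma 3, all their singular values lie in $[c,C]$.

*The distorted logits.* Note that $k\le\binom{r+k-1}r\le R$. By (3) and (5),
$$f_t(\Theta)^\flat=U\Lambda V^\top+Z,\qquad \Lambda=\mathrm{diag}\Big(a_{|\nu|}(t)\tbinom{|\nu|}\nu\gamma^{|\nu|}\Big),\qquad\|Z\|_F\le C|u|\gamma^{k+1}.$$
Formula (2) gives $a_0=-2u+O(u^2)$, $a_1=1/(1+u)$, and $a_d=-u/d!+O(u^2)$ for $2\le d\le k$. For small $\delta_1$, at least $\binom{r+k}r>R$ diagonal entries of $\Lambda$ therefore have modulus at least $c|u|\gamma^k$.

*The weights.* Let $\bar\theta$ be the average entry of $\Theta$, and put
$$H_0=\frac{s(\Theta-\bar\theta)}{4s_0g},\qquad G_0=\Big(\frac{1+H_0}2\Big)^R.$$
Then $\|H_0\|_\infty\le1/2$. Since $\sigma(\theta)=1/2+\theta/4+O(|\theta|^3)$, Proposition 1(a) gives
$$\|G_g-G_0\|\le C\|H_g-H_0\|\le C(\epsilon/\gamma+\gamma^2). \tag{10}$$

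Moreover, $1+H_0=b_0+b_1\Theta/\gamma$ with $b_0\ge3/4$ and $b_1\ge1/16$. By the binomial theorem and (3), $G_0^\flat=UWV^\top$ for a diagonal matrix $W$ with entries at least $c$. The matrices $(G_0^\flat)^\top U=VWU^\top U$ and $G_0^\flat V=UWV^\top V$ thus have least singular value at least $c$. By (10), the same holds with $G_g$ in place of $G_0$, once $\gamma_0$ is small and $C_*$ is large.

*Rejection.* The operator norm of $G_g^\flat$ is at most one. Combining the two preceding steps and decreasing $\gamma_0$ if necessary,
$$\mathrm{sv}_{R+1}\big(T_g(f_t(\Theta))\big)\ge c|u|\gamma^k-C|u|\gamma^{k+1}\ge\tfrac c2|u|\gamma^k .$$
The proof of Proposition 2 gives $\|f_t(\Theta)\|_\infty\le L$, so Proposition 1(b) applies to $s'$. By Weyl's inequality,
$$\mathrm{sv}_{R+1}\big(T_g(\widetilde\Theta_{s'})\big)\ge(cC_*/2-1)\,\tau>\tau$$
for large $C_*$. Hence $s'\notin\mathcal C_2$. ∎
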